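# Nonsmooth analysis of eigenvalues in an indefinite inner product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis characterized the Fréchet, limiting Fréchet and Clarke subgradients of functions of the eigenvalues of a real symmetric matrix. We extend his theorem to matrices that are self-adjoint for any nondegenerate real symmetric form. For locally Lipschitz functions we give exact formulas for all three subdifferentials at every matrix, whatever its Jordan structure. The Fréchet and limiting formulas need no hypothesis on the function when each eigenvalue of indefinite type is nonderogatory. Together these statements contain Lewis's theorem. We also determine which eigenvalue functions are locally Lipschitz, and compute the Fréchet subdifferential of an arbitrary eigenvalue function at every real-diagonalizable matrix.

## 1 Introduction

Many vibration and stability problems concern the eigenvalues of a real symmetric pencil $A-\zeta H$, where $H$ is nonsingular but indefinite. When eigenvalues of opposite sign type meet, Jordan blocks can form and the eigenvalues can leave the real axis. We study the subgradients of eigenvalue functions at such points.

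For $H=I$, Lewis [14, Theorem 5.3], [15] expressed the subgradients of an eigenvalue function through those of its restriction to the diagonal matrices. The proof was simplified in [7]. The theorem was extended to Euclidean Jordan algebras in [16] and to spectral decomposition systems in [2], and a second-order theory appears in [6]. In all these settings every element can be diagonalized by a Euclidean isometry. This fails for indefinite $H$.

Without that structure less is known. Josz [11] relates subgradients to orbits for general Lie group actions. For unstructured complex matrices, Burke and Overton [4] give necessary conditions on subgradients, and [3, 4, 10] give formulas for the spectral abscissa and other spectral max functions.

Our main result, Theorem 6.2, removes the assumption that $H$ is definite. It holds at every matrix if the function is locally Lipschitz. In the Fréchet and limiting cases it also holds for every function if the indefinite eigenvalues are nonderogatory. On a definite eigenspace, subgradients behave as in Lewis's theorem. On an indefinite root space they are polynomials in the matrix, and we identify exactly which polynomials occur. The diagonal restriction is replaced by a function of one polynomial factor and some real roots. For a root space with $\kappa$ squares of the minority sign, this factor has degree at most $2\kappa+1$, however large the root space is.

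We use Lewis's theorem for the definite eigenspaces and do not reprove it. Working with the characteristic polynomial follows [3, 4], and transversal deformations go back to Arnold [1]. The key estimate combines the definitizing polynomials of Krein space theory [13] with the pairing behind Gale's evenness condition [8].

## 2 Notation

Fix a nonsingular real symmetric $n\times n$ matrix $H$. Let $S(H)$ be the space of real matrices $X$ with $HX$ symmetric, and let $O(H)=\{U:U^THU=H\}$. We identify $S(H)$ with its dual by the nondegenerate pairing $\langle Y,Z\rangle=\operatorname{tr}YZ$. The pencil $A-\zeta H$ corresponds to $X=H^{-1}A$, and a subgradient $Y$ with respect to $X$ corresponds to the subgradient $YH^{-1}$ with respect to $A$.

Let $\mathcal P_m$ be the set of real monic polynomials of degree $m$. Its coordinates are $\frac1j\sum_i z_i^j$ for $1\le j\le m$, where the $z_i$ are the roots. We identify a covector $(v_1,\dots,v_m)$ with the polynomial $h=\sum_j v_j\zeta^{j-1}$. Write $\chi_Z$ for the characteristic polynomial of $Z$. Then

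$$Z\mapsto\chi_Z\quad\text{pulls } h\text{ back to } h(Z),\tag{2.1}$$

$$(p_1,p_2)\mapsto p_1p_2\quad\text{pulls } h\text{ back to }(h\bmod p_1,\ h\bmod p_2).\tag{2.2}$$

Indeed, if $\tilde h$ is a primitive of any polynomial $h$, then $\operatorname{tr}\tilde h(Z)$ has gradient $h(Z)$. Taking companion matrices shows that $p\mapsto\sum_i\tilde h(z_i)$ has differential $h\bmod p$, and this function is additive over products.

A matrix is *nonderogatory* if each eigenvalue has a single Jordan block. By (2.1), $\chi:S(H)\to\mathcal P_n$ is a submersion at every nonderogatory matrix.

An *eigenvalue function* has the form $G(Z)=g(\chi_Z)$, where $g:\mathcal P_n\to[-\infty,+\infty]$. We study it at a matrix $X$ where it is finite.

We use the canonical form [9, Chapter 6]. The space $\mathbf R^n$ is an $H$-orthogonal sum of invariant subspaces on each of which $X$ is one real Jordan block. For a real eigenvalue $\mu$, such a subspace has a basis in which $X=\mu I+J$ and $H=\pm E$. Here $J$ has ones on the superdiagonal, $E$ has ones on the antidiagonal, and their other entries are zero. For a nonreal pair, $H$ has equally many positive and negative squares on the subspace.

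For each eigenvalue $\mu$ with $\operatorname{Im}\mu\ge0$, let $V_\mu$ be the real root space of $\{\mu,\bar\mu\}$, of dimension $n_\mu$. Let $\kappa_\mu$ be the smaller of the numbers of positive and negative squares of $H$ on $V_\mu$, and put

$$m_\mu=\min\{n_\mu,\,2\kappa_\mu+1\},\qquad d_\mu=n_\mu-m_\mu .$$

Let $\chi_\mu$ and $\pi_\mu$ be the characteristic and minimal polynomials of $X$ on $V_\mu$, and let $s_\mu=\deg\pi_\mu$. The canonical form gives $s_\mu\le m_\mu$, and $d_\mu=0$ if $\mu$ is not real.

We call $\mu$ *definite* if $\kappa_\mu=0$, and *indefinite* otherwise. An indefinite eigenvalue is *exceptional* if $d_\mu\ge1$ and $s_\mu=m_\mu$.

The *reduced function* of $G$ at $X$ is

$$f(p,u)=g\Big(\prod_\mu\Big[p_\mu\prod_{i=1}^{d_\mu}(\zeta-u_{\mu i})\Big]\Big),\qquad p_\mu\in\mathcal P_{m_\mu},\ u_\mu\in\mathbf R^{d_\mu}.\tag{2.3}$$

We use three versions of it.

- $f^C=f$.
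- $f^F$ is obtained by replacing the bracket for each indefinite $\mu$ by $p_\mu\,\chi_\mu/\pi_\mu$, with the single variable $p_\mu\in\mathcal P_{s_\mu}$.
- $f^L$ is obtained by replacing the bracket for each exceptional $\mu$ by the following polynomial, with an extra variable $b_\mu\in\mathbf R^{d_\mu}$:

$$\Big(p_\mu-\sum_i\frac{b_{\mu i}^2}{\zeta-u_{\mu i}}\Big)\prod_i(\zeta-u_{\mu i}).\tag{2.4}$$

In each case the *base point* $x$ is the point where each bracket equals $\chi_\mu$, with $u_{\mu i}=\mu$ and $b_\mu=0$.

Let $\xi$ be a covector for one of these functions, with components $h_\mu$ dual to $p_\mu$ and $y_\mu$ dual to $u_\mu$. A matrix $Y\in S(H)$ is a *lift* of $\xi$ if it leaves each $V_\mu$ invariant and

- for indefinite $\mu$, it equals $h_\mu(X)$ on $V_\mu$;
- for definite $\mu$, its eigenvalues on $V_\mu$ are the constant $h_\mu$ and the entries of $y_\mu$.

**Example 2.1 (Symmetric matrices).** If $H=I$, every eigenvalue is definite, and all three reduced functions equal $u\mapsto G(\operatorname{Diag}u)$. A matrix $Y$ lifts $y$ exactly when one orthogonal matrix reduces $X$ to $\operatorname{Diag}x$ and $Y$ to $\operatorname{Diag}y$.

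To treat one eigenvalue at a time, we allow $g$ to depend also on a parameter $\omega\in\mathbf R^r$. All subdifferentials and Lipschitz conditions are taken jointly with $\omega$. Every map below is the identity in $\omega$, and a lift keeps the component dual to $\omega$. We therefore suppress both from the notation.

## 3 Nonsmooth analysis

A covector $\xi$ belongs to the *Fréchet subdifferential* $\partial^F\psi(w)$ if

$$\psi(w')\ge\psi(w)+\langle\xi,w'-w\rangle+o(\|w'-w\|).$$

The *limiting subdifferential* $\partial^L\psi(w)$ consists of the limits of Fréchet subgradients at points $w_\nu\to w$ with $\psi(w_\nu)\to\psi(w)$.

We use the *Clarke subdifferential* $\partial^C\psi(w)$ only for locally Lipschitz $\psi$. It is the convex hull of the limits of gradients at points tending to $w$, and these points may be required to avoid any given null set [5, Theorem 2.5.1]. For such $\psi$ we have $\partial^F\psi\subset\partial^L\psi\subset\partial^C\psi$, and the last two maps are locally bounded and have closed graphs.

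Let $\Theta$ be smooth, and let $\Theta^*$ be the adjoint of its derivative at $v$. We use the chain rules of [17, Theorem 10.6] and [5, Theorem 2.3.10]:

$$\Theta^*\partial^F\psi(\Theta(v))\subset\partial^F(\psi\circ\Theta)(v)\quad\text{for every }\psi,\tag{3.1}$$

$$\partial^\#(\psi\circ\Theta)(v)\subset\Theta^*\partial^\#\psi(\Theta(v))\quad\text{for locally Lipschitz }\psi\text{ and }\#=L,C.\tag{3.2}$$

If $\Theta$ is a submersion at $v$, it is a projection in suitable coordinates. Equality then holds for all three subdifferentials, with no assumption on $\psi$ when $\#=F$ or $L$.

**Lemma 3.1 (Removable sets).** *Suppose a continuous function on a ball is locally Lipschitz off a proper algebraic set, with uniformly bounded gradient there. Then it is Lipschitz on the ball.*

*Proof.* A segment with an endpoint outside the set meets it finitely often, so the Lipschitz bound holds along that segment. The general case follows by continuity. ∎

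We say that the *$\#$-formula* holds at $X$ if $\partial^\#G(X)$ is the set of lifts of elements of $\partial^\#f^\#(x)$.

**Theorem 3.2 (Lewis [14, 15]).** *If $H=I$, the $F$- and $L$-formulas hold for every eigenvalue function without a parameter. So does the $C$-formula if the function is locally Lipschitz.*

## 4 Isospectral deformations and primary reduction

Call $X$ *primary* if it has only one root space $V_\mu$. In that case we drop the subscript $\mu$. If $\mu$ is real, we may shift it to $0$ and change the sign of $H$ so that $H$ has $\kappa$ negative squares.

The next lemma is an elementary analogue of the density of principal nilpotent elements in [12].

**Lemma 4.1 (Long Jordan blocks).** *Every primary $X$ is a limit of matrices $X'\in S(H)$ with $\chi_{X'}=\chi_X$ and $X'=M\oplus\mu I_d$. Here the sum is $H$-orthogonal, $M$ is nonderogatory of size $m$, and $H$ is definite on the second summand.*

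*Proof.* First let $\mu=0$. If $H$ is indefinite, then $\ker X$ contains a vector $v\neq0$ with $v^THv=0$. For $X=0$ this is clear, and otherwise we take $v\in\ker X\cap\operatorname{im}X$. Pass to $v^\perp/v$ and repeat until the quotient is definite. On that quotient $X$ induces zero. Thus $X$ maps each member of a flag

$$0\subset W_1\subset\dots\subset W_\kappa\subseteq W_\kappa^\perp\subset\dots\subset W_1^\perp\subset\mathbf R^n,\qquad \dim W_i=i,$$

into the preceding distinct member.

The elements of $S(H)$ with this property form a linear space of nilpotent matrices. By Witt's theorem, this space contains a copy $N$ of $J\oplus0_d$, with $J$ of size $m$. Since $N^{m-1}\ne0$, we have $(X+tN)^{m-1}\neq0$ for all small $t\ne0$. The canonical form of $X+tN$ then has the stated shape.

If $\mu$ is not real, extend $H$ bilinearly to $\mathbf C^n$. The root spaces of $\mu$ and $\bar\mu$ are orthogonal and nondegenerate. Apply the same argument over $\mathbf C$ to the first of them. The final quotient has dimension at most one, so we obtain a single Jordan block. Extend by conjugation. ∎

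For primary $X$, each reduced function is locally the composition of $G$ with a smooth map. In each of the following, $\sigma$ is a smooth local right inverse of $\chi$ through the nonderogatory block.

For $f$, take $X'$ from Lemma 4.1 and an $H$-orthonormal basis of the second summand, and put

$$\iota(p,u)=\sigma(p)\oplus\operatorname{Diag}u,\qquad \iota(x)=X'.\tag{4.1}$$

For $f^F$ with $\mu$ indefinite, write $X=M\oplus X_0$ with $M$ a largest block of the canonical form, and put

$$\iota^F(p)=\sigma(p)\oplus X_0 .\tag{4.2}$$

For $f^L$ with $\mu=0$ exceptional, we may take $X=J\oplus0_d$ and $H=E\oplus I_d$. Since $\operatorname{tr}J^i(J^T)^j=(m-i)\delta_{ij}$, we can choose $\sigma(p)$ to be $J$ plus a lower triangular Toeplitz matrix. Such matrices lie in $S(E)$. For symmetric $B$ put

$$\mathcal A(p,b,B)=\begin{pmatrix}\sigma(p)&e_mb^T\\ be_1^T&B\end{pmatrix}\in S(H),\qquad \iota^L(p,b,u)=\mathcal A(p,b,\operatorname{Diag}u).\tag{4.3}$$

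The $(1,m)$ entry of $\operatorname{adj}(\zeta I-\sigma(p))$ is $1$. A Schur complement therefore shows that $\iota^L(p,b,u)$ has characteristic polynomial (2.4).

By (2.1) and $\chi\circ\sigma=\mathrm{id}$, these three maps share the following property.

> (P) If $\deg h<\deg p$, then $h$ evaluated at the image of $x$ pulls back to a covector with $p$-component $h$.

**Proposition 4.2 (Primary reduction).** *For any $X$, let $\hat G((Z_\mu))=G(\bigoplus Z_\mu)$, where each $Z_\mu$ is self-adjoint on $V_\mu$. Then $G$ is Lipschitz near $X$ if and only if $\hat G$ is Lipschitz near $(X|_{V_\mu})$. Moreover, $\partial^\#G(X)$ consists of the matrices $\bigoplus Y_\mu$ with $(Y_\mu)\in\partial^\#\hat G((X|_{V_\mu}))$.*

*Proof.* Let $K$ range over the elements of the Lie algebra of $O(H)$ with zero diagonal blocks. The blocks of $X$ have disjoint spectra, so $K\mapsto[K,X]$ is injective. By dimension, its range is the space of elements of $S(H)$ with zero diagonal blocks. Hence

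$$(K,(Z_\mu))\mapsto e^K\Big(\bigoplus Z_\mu\Big)e^{-K}$$

is a local diffeomorphism. In these coordinates $G$ equals $\hat G$ and does not depend on $K$. ∎

We can now replace the variables $Z_\mu$ by their reduced variables one at a time, regarding all other variables as parameters. By (4.1)–(4.3), each replacement preserves local Lipschitz continuity. It therefore suffices to prove each formula for primary matrices, with a parameter.

## 5 The primary case

**Proposition 5.1 (Definite and nonderogatory cases).** *Let $X$ be primary, and either definite or nonderogatory. Then the $F$- and $L$-formulas hold for every eigenvalue function, and the $C$-formula holds for every locally Lipschitz one.*

*Proof.* In the nonderogatory case $f^\#=g$ and $\chi$ is a submersion, so (2.1) gives the result.

The definite case is Theorem 3.2, apart from the parameter. To include it, shift its coordinates so that they are distinct from each other and from $\mu$, and append them as further eigenvalues. Then apply Theorem 3.2 and Proposition 4.2 to the enlarged symmetric matrix. ∎

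For the rest of this section $X$ is primary and indefinite. If $d=0$, then $G=f\circ\chi$. The difficult case is $d\ge1$, where we take $\mu=0$, and $m=2\kappa+1$.

Let $Z\in S(H)$ have distinct eigenvalues, and let $q$ be a real polynomial. For a conjugation-invariant set $T$ of eigenvalues of $Z$, put

$$D_T=\prod_{z\in T}(\zeta-z),\qquad h_T=q\bmod D_T .$$

Call $T$ *admissible* if it has $m$ elements and contains all the nonreal eigenvalues. For any matrix $Z$, put $\varepsilon(Z)=\|Z^{2\kappa}\|+\rho(Z)$, where $\rho$ is the spectral radius.

**Lemma 5.2 (Definitization).** *Suppose $d\ge1$.*

*(a) There are a set $S$ of $2\kappa$ eigenvalues and admissible sets $T_\pm\supset S$, with $h_{T_\pm}=h_S+r_\pm D_S$, such that $HD_S(Z)\succeq0$ and*

$$r_-\,HD_S(Z)\preceq H\big(q(Z)-h_S(Z)\big)\preceq r_+\,HD_S(Z).\tag{5.1}$$

*(b) Suppose $Z$ lies in a fixed bounded set, and the coefficients of $h_T$ are bounded by $\ell$ for every admissible $T$. Then every admissible $T$ satisfies*

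$$\|q(Z)-h_T(Z)\|\le c\,\ell\,\varepsilon(Z),$$

*where $c$ depends only on $H$ and the bounded set.*

*Proof.* (a) For a real eigenvalue $z$ with spectral projection $P_z$, the matrix $HP_z$ is symmetric of rank one. Call $z$ positive or negative according to its sign. If $Z$ has $a$ nonreal pairs, it has $k=\kappa-a$ negative eigenvalues and more than $2k$ real ones.

Any set of at most $k$ marked points in an ordered list of at least $2k$ points can be covered by $k$ disjoint pairs of consecutive points. Indeed, if the list has exactly $2k$ points, pair them all. Otherwise, discard the first point if it is unmarked, pair it with the second if it is marked, and use induction.

Cover the negative eigenvalues in this way. Let $S$ consist of these pairs and the nonreal eigenvalues. Every eigenvalue $z\notin S$ is then real, with $HP_z\succeq0$ and $D_S(z)>0$. Write $h_{S\cup\{z\}}=h_S+r_zD_S$. Then

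$$HD_S(Z)=\sum_{z\notin S}D_S(z)HP_z,\qquad H\big(q(Z)-h_S(Z)\big)=\sum_{z\notin S}r_zD_S(z)HP_z .$$

Take $r_-$ and $r_+$ to be the least and greatest $r_z$.

(b) Every monic polynomial $D$ of degree $2\kappa$ whose roots are eigenvalues of $Z$ satisfies $\|D(Z)\|=O(\varepsilon(Z))$. Since $|r_\pm|\le\ell$, (5.1) gives the bound for $T_+$.

If admissible sets $T$ and $T'$ differ by exchanging one real eigenvalue, then $h_T-h_{T'}=tD_{T\cap T'}$ with $|t|\le2\ell$. At most $m$ such exchanges join $T_+$ to any admissible set. ∎

We apply the lemma to gradients. At $Z$ with distinct eigenvalues, $\chi$ is a submersion. An admissible set $T$ determines a factorization $\chi_Z=D_T\prod_i(\zeta-u_i)$, at which multiplication is a local diffeomorphism. Hence $G$ is differentiable at $Z$ if and only if $f$ is differentiable at $(D_T,u)$. In that case, with $q=\nabla g(\chi_Z)$,

$$\nabla G(Z)=q(Z),\qquad \nabla_pf(D_T,u)=h_T .\tag{5.2}$$

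**Proposition 5.3 (Lipschitz continuity).** *$G$ is Lipschitz near $X$ if and only if $f$ is Lipschitz near $x$.*

*Proof.* Necessity follows from (4.1), with $X'$ close to $X$. Sufficiency is clear if $d=0$, so let $d\geq1$ and let $f$ be Lipschitz near $x$.

Every $Z$ has at most $2\kappa$ nonreal eigenvalues, so $\chi_Z=p\prod_{i=1}^d(\zeta-u_i)$ for some $(p,u)$. All such factorizations tend to $x$ as $Z\to X$. Along any convergent sequence of matrices they have a convergent subsequence, so $G$ is continuous near $X$.

Off the zero set of the discriminant, $G$ is locally Lipschitz. Its gradient there is uniformly bounded, by (5.2) and Lemma 5.2(b). Now apply Lemma 3.1. ∎

In the next three propositions, $G$ is Lipschitz near $X$.

**Proposition 5.4 (Clarke subgradients).** *The $C$-formula holds. Moreover, the lift of any element of $\partial^Lf(x)$ belongs to $\partial^LG(X)$.*

*Proof.* We first show that every element of $\partial^CG(X)$ lifts an element of $\partial^Cf(x)$. For $d=0$ this is (3.2). For $d\ge1$, the set of lifts is convex, so it suffices to consider $Y=\lim\nabla G(Z_\nu)$, where the matrices $Z_\nu\to X$ have distinct eigenvalues.

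Apply Lemma 5.2(a) to each $Z_\nu$. By (5.2), the polynomials $h_{T_\pm}$ are bounded. Along a subsequence, $h_S$ tends to some $h_0$, the numbers $r_\pm$ tend to limits $\bar r_\pm$, and the two corresponding gradients of $f$ converge. Their limits lie in $\partial^Cf(x)$, have $p$-components $h_0+\bar r_\pm\zeta^{2\kappa}$, and have the same parameter component as $Y$. From (5.1),

$$\bar r_-HX^{2\kappa}\preceq H\big(Y-h_0(X)\big)\preceq\bar r_+HX^{2\kappa}.$$

The matrix $HX^{2\kappa}$ is positive semidefinite, and it has rank at most one. Indeed, a Jordan block of size $2\kappa+1$ uses all the negative squares, so $X$ vanishes on its complement. Therefore $Y=h_0(X)+rX^{2\kappa}$ for some $r\in[\bar r_-,\bar r_+]$. This is the lift of a convex combination of the two limits.

Conversely, let $\#=L$ or $C$, and let $\xi\in\partial^\#f(x)$ have $p$-component $h$. By (3.2) and (4.1), $\xi=\iota^*Y'$ for some $Y'\in\partial^\#G(X')$. By the first part, $Y'$ is a polynomial in $X'$ of degree less than $m$. By (P), that polynomial is $h$. Letting $X'\to X$ gives $h(X)\in\partial^\#G(X)$. ∎

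**Proposition 5.5 (Fréchet subgradients).** *The $F$-formula holds.*

*Proof.* By Proposition 5.4, any $Y\in\partial^FG(X)$ equals $h(X)$ for some $h$, which we may take of degree less than $s$. By (3.1), (4.2) and (P), $h\in\partial^Ff^F(x)$.

For the converse, let $\tau(Z)\in\mathcal P_s$ have coordinates $(\operatorname{tr}Z^j-\operatorname{tr}X_0^j)/j$ for $1\le j\le s$. Then $\tau\circ\iota^F$ is the identity. Put $\Delta=Z-\iota^F(\tau(Z))$, so that $\Delta=O(\|Z-X\|)$. Since $\tau(Z)=\tau(Z-\Delta)$,

$$\operatorname{tr}X^{j-1}\Delta=O(\|Z-X\|^2)\qquad(1\le j\le s).$$

By Lebourg's mean value theorem [5, Theorem 2.3.7], $G(Z)-G(Z-\Delta)=\langle Y',\Delta\rangle$ for a Clarke subgradient $Y'$ at a point of the segment. As $Z\to X$, the matrix $Y'$ stays bounded and approaches the span of $I,X,\dots,X^{s-1}$, by Proposition 5.4. Hence

$$G(Z)=f^F(\tau(Z))+o(\|Z-X\|).$$

Since $\tau^*h=h(X)$, rule (3.1) completes the proof. ∎

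By Section 4, the $F$- and $C$-formulas now hold for locally Lipschitz functions at all matrices, primary or not. The next proof uses this.

**Proposition 5.6 (Limiting subgradients).** *The $L$-formula holds.*

*Proof.* If $d=0$, combine (3.2) with Proposition 5.4. So assume $d\ge1$.

*The exceptional case.* Use the notation of (4.3). By (3.2), every element of $\partial^Lf^L(x)$ is the pullback of some $Y\in\partial^LG(X)$. By Proposition 5.4 and (P), this $Y$ is its lift.

For the converse, we show that the family $\mathcal A$ is transversal to the $O(H)$-orbit of $X$. The annihilator of the orbit's tangent space consists of the elements of $S(H)$ that commute with $X$. These are the matrices

$$\begin{pmatrix}h(J)&e_1\beta^T\\ \beta e_m^T&B'\end{pmatrix},\qquad \deg h<m,\quad B'\text{ symmetric}.$$

Such a matrix pulls back under $\mathcal A$ to $(h,2\beta,B')$, which vanishes only if the matrix does. This proves transversality.

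Now let $Y=\lim Y_\nu$, with $Y_\nu\in\partial^FG(Z_\nu)$ and $Z_\nu\to X$. By transversality, elements of $O(H)$ tending to $I$ conjugate the $Z_\nu$ into the family $\mathcal A$. Diagonalize the block $B$ orthogonally and pass to a subsequence. We obtain $U_\nu\in O(H)$ with

$$U_\nu^{-1}Z_\nu U_\nu=\iota^L(v_\nu),\qquad v_\nu\to x,\qquad U_\nu\to I\oplus Q.$$

By invariance and (3.1), $U_\nu^{-1}Y_\nu U_\nu$ pulls back to an element of $\partial^Ff^L(v_\nu)$. By Proposition 5.4, $Y=h(X)$ with $\deg h<m$, so $Y$ commutes with $I\oplus Q$. Passing to the limit and using (P), we see that $Y$ lifts an element of $\partial^Lf^L(x)$.

*The nonexceptional case.* Now $f^L=f$ and $X^{2\kappa}=0$, so $\varepsilon(Z)\to0$ as $Z\to X$. Proposition 5.4 gives one inclusion. Let $\ell$ be a Lipschitz constant for $f$ near $x$. The other inclusion follows by taking limits in this claim.

> *Claim.* Let $Z$ be near $X$ and $Y\in\partial^FG(Z)$. Then there are a factorization $v=(p,u)$ of $\chi_Z$ and an element of $\partial^Lf(v)$, with the same parameter component as $Y$, whose $p$-component $h$ satisfies $\|Y-h(Z)\|\le c\,\ell\,\varepsilon(Z)$.

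Index the root spaces of $Z$ by $j$, with data $\mu_j,\kappa_j,m_j$. Let $f_Z$ be the function (2.3) formed at $Z$, and let $w$ be its base point. This function is Lipschitz near $w$.

By the $F$-formula at $Z$, the matrix $Y$ lifts a Fréchet subgradient of $f_Z^F$. The function $f_Z^F$ is $f_Z$ composed with a smooth map. For each indefinite $j$, this map multiplies $p_j$ by a fixed polynomial and fixes $u_j$. By (3.2) and (2.2), $Y$ therefore lifts some

$$\xi=(h_j,y_j)_j\in\partial^Lf_Z(w).$$

*First suppose that $\sum_jm_j<m$.* Let $\Xi$ be a map from the variables of $f_Z$ to those of $f$ that multiplies together all the $p_j$ and $m-\sum_j m_j$ of the linear factors $\zeta-u_{ji}$, and keeps the remaining $u_{ji}$. Then $f_Z=f\circ\Xi$. By (3.2), $\xi$ is the pullback of an element of $\partial^Lf(\Xi(w))$, with $p$-component $h$, say.

By (2.2), $h\equiv h_j$ modulo the base value of $p_j$, and $y_{ji}=h(\mu_j)$ for each linear factor used. For definite $j$, this gives $y_{ji}=h_j$. We may choose $\Xi$ to use any prescribed linear factor, so $y_{ji}=h_j$ for all $i$. Thus $Y$ is scalar on each definite root space. It follows that $Y=h(Z)$, which proves the claim in this case.

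*Now suppose that $\sum_jm_j\ge m$.* Each $m_j$ is $2\kappa_j$ or $2\kappa_j+1$, and $\sum_j2\kappa_j\le2\kappa<m$. Hence we can choose $t_j\in\{2\kappa_j,m_j\}$ with $\sum_jt_j=m$. Let $v=(p,u)$ be a factorization of $\chi_Z$ in which $p$ takes $t_j$ roots from the $j$th root space.

Near $v$, define a map $\Theta$ into the variables of $f_Z$ as follows. Split $p$ smoothly into its coprime factors of degrees $t_j$. When $t_j=m_j-1$, multiply the $j$th factor by one factor $\zeta-u_i$ with $u_i$ near $\mu_j$. Keep the remaining $u_i$. Then $f=f_Z\circ\Theta$ and $\Theta(v)=w$.

A real polynomial of odd degree has a real root. So every sequence $w_\nu\to w$ is eventually of the form $\Theta(v_\nu)$ with $v_\nu\to v$. By (3.1) and a passage to the limit, $\Theta^*\xi\in\partial^Lf(v)$.

It remains to prove the estimate. Fix $H$-orthonormal bases of the definite root spaces in which $Y$ is diagonal, with the entries given by $\xi$. For any covector $\xi'=(h_j',y_j')_j$, let $\Lambda_Z(\xi')$ be its lift at $Z$ that is diagonal in these bases. Let $h[\xi']$ be the $p$-component of $\Theta^*\xi'$. Both depend linearly on $\xi'$. We show that

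$$\|\Lambda_Z(\xi')-h[\xi'](Z)\|\le c\,\ell\,\varepsilon(Z)\qquad\text{for all }\xi'\in\partial^Cf_Z(w).\tag{5.3}$$

By convexity, we may assume that $\xi'=\lim\nabla f_Z(w_\nu)$, where $w_\nu=\Theta(v_\nu)\to w$, $v_\nu\to v$, and the $n$ roots described by each $w_\nu$ are distinct.

Apply Lemma 4.1 on each indefinite root space to obtain $Z'$ close to $Z$, with nonderogatory blocks $M_j$. Let $\iota$ be the direct sum of the maps (4.1), using the fixed bases on the definite root spaces. Put $Z_\nu=\iota(w_\nu)$, so that $Z_\nu\to Z'$. By (2.1) and (2.2),

$$\nabla G(Z_\nu)\to\bigoplus_j\big(h_j'(M_j)\oplus\operatorname{Diag}y_j'\big).$$

This limit is a Clarke subgradient at $Z'$. So on each indefinite root space it is a polynomial in $Z'$ of degree less than $m_j$. Comparing on $M_j$ shows that this polynomial is $h_j'$. The limit is therefore $\Lambda_{Z'}(\xi')$.

Also $\nabla_pf(v_\nu)\to h[\xi']$. Thus (5.2) and Lemma 5.2(b), applied at $Z_\nu$, give (5.3) with $Z'$ in place of $Z$. Letting $Z'\to Z$ proves (5.3), and taking $\xi'=\xi$ proves the claim. ∎

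## 6 The main result

**Theorem 6.1 (Lipschitz criterion).** *For every $H$ and every $X\in S(H)$, an eigenvalue function is Lipschitz near $X$ if and only if its reduced function (2.3) is Lipschitz near $x$.*

*Proof.* Use the primary reduction and Proposition 5.3. In the definite case, the equivalence holds because the ordered eigenvalues of a symmetric matrix are Lipschitz. ∎

**Theorem 6.2 (Subgradients).** *Let $H$ be any nonsingular real symmetric matrix, and let $G$ be an eigenvalue function that is finite at $X\in S(H)$. Assume one of the following.*

*(i) $G$ is Lipschitz near $X$, and $\#$ is $F$, $L$ or $C$.*

*(ii) Every indefinite eigenvalue of $X$ is nonderogatory, and $\#$ is $F$ or $L$.*

*Then*

$$Y\in\partial^\#G(X)\quad\Longleftrightarrow\quad Y\text{ is a lift of an element of }\partial^\#f^\#(x).$$

*Proof.* Combine the primary reduction of Section 4 with Propositions 5.1 and 5.4–5.6. ∎

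When $H=I$ there are no indefinite eigenvalues, and by Example 2.1 this is exactly Theorem 3.2.

At a real-diagonalizable matrix, we can also find the Fréchet subgradients of an arbitrary function, even at derogatory indefinite eigenvalues. Let $\lambda\in\mathbf R^n$ list the eigenvalues of $X$. Call $z\in\mathbf C^n$ *feasible* if, for each $\mu$, the list of entries $z_i$ with $\lambda_i=\mu$ is conjugation-invariant and has at most $2\kappa_\mu$ nonreal members. Put $\hat f(z)=g(\prod_i(\zeta-z_i))$ for feasible $z$, and $\hat f(z)=+\infty$ otherwise. On $\mathbf C^n$ we use the pairing $\operatorname{Re}\sum_i y_iz_i$.

**Theorem 6.3 (Real-diagonalizable matrices).** *Let $X$ be diagonalizable over $\mathbf R$, and let $G$ be any eigenvalue function finite at $X$. Then $Y\in\partial^FG(X)$ if and only if $X=\operatorname{Diag}\lambda$ and $Y=\operatorname{Diag}y$ in some $H$-orthonormal basis, where $y\in\mathbf R^n\cap\partial^F\hat f(\lambda)$ is constant on each indefinite eigenspace.*

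*Proof.* By primary reduction and Proposition 5.1, we may assume that $X=0$ and $H$ is indefinite. If $v^THv=0$, the line spanned by $vv^TH$ consists of nilpotent matrices, so $G$ is constant on it. Thus any $Y\in\partial^FG(0)$ satisfies $v^THYv=0$ whenever $v^THv=0$. This forces $Y=tI$ for some real $t$.

For such $Y$ we have $\langle Y,Z\rangle=t\sum_iz_i$, where $z$ lists the eigenvalues of $Z$. This list is feasible, and $\|z\|=O(\|Z\|)$. Conversely, every feasible $z$ is the spectrum of some $Z$ with $\|Z\|=O(\|z\|)$. To see this, take $H$ diagonal with entries $\pm1$. Realize each nonreal pair $a\pm ib$ by the block $\left(\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right)$ on two coordinates of opposite sign, and put the real entries on the diagonal. The two subgradient inequalities are therefore equivalent. ∎

**Example 6.4 (Sum of absolute cubes).** Let

$$g(p)=\sum_i\operatorname{sgn}(\operatorname{Re}z_i)\operatorname{Re}(z_i^3),$$

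summed over the roots of $p$. This function is continuous, and equals $\sum_i|z_i|^3$ when the roots are real. Off a proper algebraic set, its gradient $q$ satisfies $q(z_i)=3\operatorname{sgn}(\operatorname{Re}z_i)z_i^2$.

Let $H$ have signature $(n-1,1)$ with $n\ge3$, and let $X$ be nilpotent. For a real triple $T$, the polynomial $h_T$ interpolates $3t|t|$, so its $\zeta^2$ coefficient lies in $[-3,3]$. By continuity and scaling, every value in this interval occurs for arbitrarily small triples.

For $T=\{a\pm ib,t\}$ with $a>0$, we have $h_T=3\zeta^2$ if $t>0$, and otherwise

$$h_T=3\zeta^2-\frac{6t^2}{(t-a)^2+b^2}\big((\zeta-a)^2+b^2\big).$$

The $\zeta^2$ coefficient again lies in $[-3,3]$, and the case $a<0$ is symmetric. In all cases the other components of $\nabla f$ tend to zero with the roots. By Lemma 3.1 and Theorem 6.1, $G$ is Lipschitz near $X$. By Proposition 5.4,

$$\partial^LG(X)=\partial^CG(X)=\{tX^2:|t|\le3\}.$$

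If $X^2\ne0$, then $f^F(\zeta^3-t)=-|t|$, so $\partial^FG(X)=\emptyset$.

For $n\ge4$, the function $g$ is not Lipschitz near $\zeta^n$. Take distinct real roots, one negative and the rest positive. Then $q$ has degree $n-1$, and scaling the roots by $t>0$ scales its leading coefficient by $t^{3-n}$. So the Lipschitz chain rule does not apply to $g\circ\chi$. The same calculation with $m$ in place of $n$ shows, by Theorem 6.1, that $G$ is not Lipschitz near any nilpotent matrix once $\kappa\ge2$.

**Example 6.5 (Spectral abscissa).** Let $G$ be the largest real part of an eigenvalue, and let $H$ be diagonal and indefinite. Theorem 6.3 gives $\partial^FG(0)=\{I/n\}$, whereas $f^F(u)=\max\{u,0\}$ has subdifferential $[0,1]$ at $0$. Also, diagonal matrices with distinct entries show that the nonscalar matrix $\operatorname{Diag}(1,0,\dots,0)$ belongs to $\partial^LG(0)$. Thus both the $F$- and the $L$-formula can fail if neither hypothesis of Theorem 6.2 holds.

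## 7 Concluding remarks

For locally Lipschitz eigenvalue functions, the first-order theory has two regimes. On a definite eigenspace, a subgradient can be any self-adjoint operator with suitable eigenvalues. A single square of the opposite sign forces every subgradient to be a polynomial in $X$ on the whole root space.

Two questions are not settled here. We give no formula for non-Lipschitz functions at derogatory indefinite eigenvalues, beyond Theorem 6.3. We also do not decide whether the extra variables $b$ in (2.4) are necessary.
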